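\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Maximum Size of a Ball with Radius One under the Fixed-Length Levenshtein Metric: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fixed Length Levenshtein (FLL) metric measures the distance between words of equal length in a channel with deletions and insertions. Bar-Lev, Etzion, and Yaakobi determined the largest binary FLL balls with radius one, and all their centers, for every length. We give a short self-contained proof of this theorem. The size of a ball is found by a direct count, and one inequality replaces the five-case analysis of the original proof. The same tools yield the maximum size of a non-binary ball with radius one, the average size of a ball with radius one, and the extreme sizes of binary maximal anticodes with diameter one.
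\end{abstract}

\section{Introduction}

Deletions and insertions are among the typical errors in DNA storage, and this application has renewed the interest in the metric introduced by Levenshtein~\cite{L66}. For two words of the same length, the \emph{Fixed Length Levenshtein} (FLL) \emph{distance} is the least $t$ such that $t$ deletions and $t$ insertions turn one word into the other.

The size of an FLL ball depends on its center. For radius one, Sala and Dolecek~\cite{SD13} expressed it through the runs and the alternating segments of the center. Starting from their formula, Bar-Lev, Etzion, and Yaakobi~\cite{BEY} found the maximum and the average size of such a ball. They also treated minimum balls and binary anticodes with diameter one. Their main theorem~\cite[Theorem~8]{BEY} concerns the binary maximum. It says that a word of length $n$ has a largest ball with radius one exactly when the number of its maximal alternating segments is an integer nearest to $\frac12\sqrt{1+2n}$ and their lengths are as equal as possible. Later, Wang and Wang~\cite{WW} proved concentration around the average, and Xi, Sun, and Ge~\cite{XSG} extended the formula to bursts and simplified the computation of the average. For the binary maximum, \cite{XSG} refers to the method of~\cite{BEY}, and we know of no other proof.

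The purpose of this paper is a simpler proof of that theorem. The known proof has two substantial parts, and we replace both of them. The first is the formula for the size of a ball, which is derived in~\cite{SD13,XSG} by inclusion and exclusion over a family of insertion spheres. We sort the words of the ball by the first and last positions in which they differ from the center, and each class is then counted at once. The second part is the choice of the number of segments. In~\cite{BEY} the optimal values for two consecutive numbers of segments are subtracted. The difference has two rounding terms, and its sign is found in an appendix which treats five ranges of $n$. We compare the claimed optimum, which has $\alpha$ segments, directly with an arbitrary word with $\beta$ segments. Only one rounding term has to be bounded. The main term has the factor $n-2\alpha\beta$, and this factor also bounds the rounding term, because $2\alpha\beta$ is a multiple of $\alpha$.

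The paper is arranged as follows. Section~\ref{sec:def} contains the definitions and a standard description of words at distance one. The size of a ball with radius one is computed in Section~\ref{sec:size} and maximized in Section~\ref{sec:max}. The main theorem is Theorem~\ref{thm:binary}, and its proof uses only Lemmas~\ref{lem:shift}, \ref{lem:size}, and~\ref{lem:var}. Sections~\ref{sec:avg} and~\ref{sec:anti} are not needed for it. They recover the results of~\cite{BEY} on the average size and on binary anticodes from the first two of these lemmas.

\section{Definitions and Previous Results}
\label{sec:def}

Throughout, $n\ge1$ and $q\ge2$ are integers and $\Z_q=\{0,1,\ldots,q-1\}$. For $\bfx\in\Z_q^n$ we write $\bfx_{[i,j]}\triangleq x_ix_{i+1}\cdots x_j$, which is empty if $j<i$. A \emph{run} is a maximal block of equal consecutive symbols. The number of runs in $\bfx$ is denoted by $\rho(\bfx)$, so that $x_r\ne x_{r+1}$ for exactly $\rho(\bfx)-1$ indices $r$.

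\begin{definition}
The FLL distance $d_\ell(\bfx,\bfy)$ of $\bfx,\bfy\in\Z_q^n$ is the least $t$ for which $\bfx$ and $\bfy$ have a common subsequence of length $n-t$. The \emph{FLL $t$-ball} centered at $\bfx$ is
$\cL_t(\bfx)\triangleq\{\bfy\in\Z_q^n : d_\ell(\bfx,\bfy)\le t\}$.
\end{definition}

\begin{definition}
For $i\le j$, we call $\bfx_{[i,j]}$ an \emph{alternating segment} if it has the form $\sigma\tau\sigma\tau\cdots$ with $\sigma\ne\tau$. A single symbol is allowed. The segment is \emph{maximal} if it lies in no longer one. The number of pairs $i<j$ for which $\bfx_{[i,j]}$ is an alternating segment, maximal or not, is denoted by $W(\bfx)$.
\end{definition}

\begin{example}
The maximal alternating segments of $\bfx=01001$ are $010$ and $01$. Here $\rho(\bfx)=4$ and $W(\bfx)=3+1=4$.
\end{example}

The minimum size of a ball already has a short proof in~\cite[Section~3]{BEY}, which we recall. Let $n>t\ge1$. A substitution is a deletion followed by an insertion, so $\cL_t(\bfx)$ contains the Hamming ball with radius $t$ around $\bfx$. If $\bfx$ is constant, then the two balls coincide. Otherwise, exchanging two distinct adjacent symbols and altering $t-1$ other symbols gives a word of $\cL_t(\bfx)$ outside the Hamming ball. Hence the minimum is $\sum_{i=0}^t\binom ni(q-1)^i$, and only constant words attain it.

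The following criterion is standard; see~\cite[Lemma~2.5]{XSG} for a version with common supersequences.

\begin{lemma}
\label{lem:shift}
Let $\bfx,\bfy\in\Z_q^n$ be distinct, and let $i$ and $j$ be the first and the last positions in which they differ. Then $d_\ell(\bfx,\bfy)=1$ if and only if
\[
\mathrm{(L)}\quad \bfy_{[i,j-1]}=\bfx_{[i+1,j]}
\qquad\text{or}\qquad
\mathrm{(R)}\quad \bfy_{[i+1,j]}=\bfx_{[i,j-1]}.
\]
\end{lemma}

\begin{proof}
Under (L), deleting $x_i$ from $\bfx$ and $y_j$ from $\bfy$ leaves the same word, and (R) is symmetric. Conversely, suppose that deleting $x_a$ and $y_b$ leaves the same word. If $a\le b$, then $\bfx$ and $\bfy$ agree outside $[a,b]$, and $y_r=x_{r+1}$ for $a\le r<b$. Hence $[i,j]\subseteq[a,b]$ and (L) holds. In the same way, $a\ge b$ gives (R).
\end{proof}

\section{The Size of an FLL $1$-Ball}
\label{sec:size}

The next lemma is equivalent to the formula of Sala and Dolecek~\cite{SD13}. A form of it which counts all alternating segments, and not only the maximal ones, appears in~\cite[Theorem~3.3]{XSG}.

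\begin{lemma}
\label{lem:size}
If $\bfx\in\Z_q^n$, then
\[
|\cL_1(\bfx)|=1+n(q-1)\rho(\bfx)-W(\bfx).
\]
\end{lemma}

\begin{proof}
The ball contains the $1+n(q-1)$ words which differ from $\bfx$ in at most one position. Now fix $i<j$, and consider the words $\bfy$ whose first and last differences from $\bfx$ are at $i$ and $j$.

Condition (L) determines all of $\bfy$ except for $y_j\ne x_j$, and it sets $y_i=x_{i+1}$. Hence it holds for $q-1$ of these words if $x_i\ne x_{i+1}$, and for none otherwise. Likewise, (R) holds for $q-1$ of them if $x_{j-1}\ne x_j$, and for none otherwise. The two conditions together determine $\bfy$, and they force $x_i\ne x_{i+1}$ and $x_r=y_{r+1}=x_{r+2}$ for $i\le r\le j-2$, i.e., $\bfx_{[i,j]}$ is alternating. Conversely, if $\bfx_{[i,j]}$ is alternating, then exchanging its two symbols gives a word which satisfies both. Thus, over all pairs $i<j$, exactly $W(\bfx)$ words are counted twice.

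Each of the $\rho(\bfx)-1$ indices $r$ with $x_r\ne x_{r+1}$ serves as $i$ in $n-r$ pairs and as $j-1$ in $r$ pairs. By Lemma~\ref{lem:shift},
\[
|\cL_1(\bfx)|=1+n(q-1)+n(q-1)(\rho(\bfx)-1)-W(\bfx).\qedhere
\]
\end{proof}

\section{The Largest FLL Balls with Radius One}
\label{sec:max}

By Lemma~\ref{lem:size}, a large ball needs many runs and a small value of $W$. With three or more symbols both demands can be met by the same word. With two symbols they conflict.

\subsection{The Non-Binary Case}

This case is immediate from the formula, as in~\cite[Theorem~6]{BEY}, where the value is attributed to~\cite{SGD14}.

\begin{theorem}
If $q\ge3$ and $\bfx\in\Z_q^n$, then $|\cL_1(\bfx)|\le n^2(q-1)-n+2$. Equality holds if and only if $\rho(\bfx)=n$ and $x_i\ne x_{i+2}$ for all $1\le i\le n-2$, for example for $\bfx=012012\cdots$.
\end{theorem}

\begin{proof}
There are $\rho(\bfx)-1$ alternating segments of length two. Hence Lemma~\ref{lem:size} gives $|\cL_1(\bfx)|\le 2+(n(q-1)-1)\rho(\bfx)$, with equality exactly when no alternating segment has length three. The right side is strictly increasing in $\rho(\bfx)$, and $\rho(\bfx)\le n$.
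\end{proof}

\subsection{The Binary Case}

Cutting $\bfx\in\Z_2^n$ between every two equal adjacent symbols splits it into its maximal alternating segments. Their lengths $(s_1,\ldots,s_\alpha)$ form the \emph{profile} of $\bfx$, and every list of positive integers with sum $n$ is a profile. Since there are $\alpha-1$ cuts, $\rho(\bfx)=n+1-\alpha$, and Lemma~\ref{lem:size} becomes
\begin{equation}
\label{eq:profile}
|\cL_1(\bfx)|=1+n(n+1-\alpha)-\sum_{i=1}^\alpha\binom{s_i}{2}.
\end{equation}

\begin{definition}
For $1\le\alpha\le n$, let $m\triangleq\lceil n/\alpha\rceil$ and $k\triangleq n-\alpha(m-1)$, so that $1\le k\le\alpha$ and $k\equiv n\pmod\alpha$. Following~\cite{BEY}, a word in $\Z_2^n$ is \emph{$\alpha$-balanced} if its profile has $\alpha$ entries, each equal to $m$ or $m-1$. Exactly $k$ of them are then equal to $m$.
\end{definition}

\begin{lemma}
\label{lem:var}
Let $\bfx\in\Z_2^n$ have the profile $(s_1,\ldots,s_\alpha)$, and let $V(\bfx)\triangleq\sum_i(s_i-n/\alpha)^2$. Then
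\begin{equation}
\label{eq:var}
2|\cL_1(\bfx)|=2n^2+3n+2-2n\alpha-\frac{n^2}{\alpha}-V(\bfx).
\end{equation}
Moreover, $V(\bfx)\ge k(\alpha-k)/\alpha$, with equality if and only if $\bfx$ is $\alpha$-balanced.
\end{lemma}

\begin{proof}
Substituting $\sum_i s_i=n$ and $\sum_i s_i^2=n^2/\alpha+V(\bfx)$ in~\eqref{eq:profile} gives~\eqref{eq:var}. The integers $u_i=s_i-(m-1)$ have sum $k$, so $V(\bfx)=\sum_i u_i^2-k^2/\alpha\ge k-k^2/\alpha$. Equality holds exactly when every $u_i$ is $0$ or $1$.
\end{proof}

\begin{theorem}[{\cite[Theorem~8]{BEY}}]
\label{thm:binary}
Let $n\ge1$, and let $\mathsf{A}$ be the set of the one or two integers nearest to $\frac12\sqrt{1+2n}$. The centers of the largest FLL $1$-balls in $\Z_2^n$ are exactly the $\alpha$-balanced words with $\alpha\in\mathsf{A}$. For each $\alpha\in\mathsf{A}$,
\begin{align}
\max_{\bfx\in\Z_2^n}|\cL_1(\bfx)|
&=n^2+\frac{3n}{2}+1-n\alpha-\frac{n^2+k(\alpha-k)}{2\alpha}\label{eq:max1}\\
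&=n^2-n\alpha+\alpha+1-\frac k2(m-1)(m-2)-\frac{\alpha-k}{2}(m-2)(m-3).\label{eq:max2}
\end{align}
\end{theorem}

\begin{proof}
The set $\mathsf{A}$ consists of the positive integers $\alpha$ with $2\alpha-1\le\sqrt{1+2n}\le2\alpha+1$, that is,
\begin{equation}
\label{eq:range}
2\alpha(\alpha-1)\le n\le2\alpha(\alpha+1).
\end{equation}
Fix $\alpha\in\mathsf{A}$, and note that $n\ge\max\{1,2\alpha(\alpha-1)\}\ge\alpha^2$. Let $\bfx$ be any $\alpha$-balanced word, and let $\bfy\in\Z_2^n$ be any word, with $\beta$ entries in its profile. If $\beta=\alpha$, then by Lemma~\ref{lem:var} we have $|\cL_1(\bfy)|\le|\cL_1(\bfx)|$, with equality exactly when $\bfy$ is $\alpha$-balanced.

Let $\beta\ne\alpha$, and put $d\triangleq|2\alpha\beta-n|$. By~\eqref{eq:range}, $(\beta-\alpha)(2\alpha\beta-n)=|\beta-\alpha|\,d$. Hence Lemma~\ref{lem:var} gives
\[
2|\cL_1(\bfx)|-2|\cL_1(\bfy)|=\frac{n|\beta-\alpha|}{\alpha\beta}\,d-\frac{k(\alpha-k)}{\alpha}+V(\bfy).
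\]
In the first term, $n\ge\alpha^2$ and $\beta\le\alpha+|\beta-\alpha|\le(\alpha+1)|\beta-\alpha|$. For the second term, observe that $2\alpha\beta$ is a multiple of $\alpha$ while $n\equiv k\pmod\alpha$. Thus $d\ge\min\{k,\alpha-k\}$, and so $k(\alpha-k)\le(\alpha-1)d$. Therefore,
\begin{equation}
\label{eq:key}
2|\cL_1(\bfx)|-2|\cL_1(\bfy)|\ \ge\ \left(\frac{\alpha}{\alpha+1}-\frac{\alpha-1}{\alpha}\right)d+V(\bfy)
=\frac{d}{\alpha(\alpha+1)}+V(\bfy)\ \ge\ 0.
\end{equation}
If the two balls have the same size, then $V(\bfy)=0$ and $n=2\alpha\beta$. The first equality shows that $\bfy$ is $\beta$-balanced. The second one and~\eqref{eq:range} give $|\alpha-\beta|\le1$, so that $2\beta(\beta-1)\le n\le2\beta(\beta+1)$ and $\beta\in\mathsf{A}$.

This identifies the centers. Finally, \eqref{eq:max1} is Lemma~\ref{lem:var} for $\bfx$, and \eqref{eq:max2} is~\eqref{eq:profile} for $\bfx$ with $\binom s2=(s-1)+\frac12(s-1)(s-2)$.
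\end{proof}

The estimate of~\cite[Corollary~6]{BEY} follows, with one more term.

\begin{corollary}
As $n\to\infty$,
\[
\max_{\bfx\in\Z_2^n}|\cL_1(\bfx)|=n^2-\sqrt2\,n^{3/2}+\frac{3n}{2}+O(\sqrt n).
\]
\end{corollary}

\begin{proof}
In~\eqref{eq:max1} we have $n\alpha+\frac{n^2}{2\alpha}=\sqrt2\,n^{3/2}+\frac n\alpha\bigl(\alpha-\sqrt{n/2}\bigr)^2$ and $0\le k(\alpha-k)\le\alpha^2$. By~\eqref{eq:range}, $|\alpha-\sqrt{n/2}|\le1$.
\end{proof}

\section{The Average Size of an FLL $1$-Ball}
\label{sec:avg}

As observed in~\cite{XSG}, once all the alternating segments are counted, the average follows from linearity of expectation. The value below is the one given by Wang and Wang~\cite[Theorem~2.8]{WW}, who corrected a slip in~\cite[Theorem~13]{BEY}. The expression printed in~\cite{BEY} is larger by $q^{-n}$.

\begin{theorem}
If $\bfx$ is uniformly distributed in $\Z_q^n$, then
\[
\E\bigl[|\cL_1(\bfx)|\bigr]=n^2\left(q+\frac1q-2\right)-\frac nq+2+\frac{1-q^{1-n}}{q-1}.
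\]
\end{theorem}

\begin{proof}
Two adjacent symbols differ with probability $(q-1)/q$, so $\E[\rho(\bfx)]=1+(n-1)(q-1)/q$. For $i<j$, the segment $\bfx_{[i,j]}$ is alternating with probability $(q-1)q^{i-j}$. Summing first over $i$,
\[
\E[W(\bfx)]=\sum_{j=2}^n\left(1-q^{1-j}\right)=n-1-\frac{1-q^{1-n}}{q-1}.
\]
Substituting both values in Lemma~\ref{lem:size} gives the claim.
\end{proof}

\section{Binary Anticodes with Diameter One}
\label{sec:anti}

Call two binary words of the same length \emph{close} if their FLL distance is at most one. In this section an \emph{anticode} is a set of pairwise close words, and it is \emph{maximal} if no word can be added to it. We write $\bar\sigma=1-\sigma$ and use two properties.
\begin{itemize}
\item[(P1)] Adding or removing a common prefix or suffix does not affect closeness. This follows from Lemma~\ref{lem:shift}.
\item[(P2)] Close words remain close when both lose their last symbol, or both lose their first symbol. To see this, remove the corresponding end symbol of a common subsequence.
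\end{itemize}
For $\bfz\in\Z_2^{n-1}$, the set $\cI_1(\bfz)$ of its supersequences of length $n$ is an anticode. It contains $n+1$ distinct words, obtained by inserting $\bar z_r$ in front of $z_r$ for some $r$, or by appending $0$ or $1$.

\subsection{Upper Bound}

The following bound is proved in~\cite[Section~6.1]{BEY} by puncturing and a case analysis on suffixes. It also follows from the coloring by Varshamov--Tenengolts codes, as shown earlier by Cullina, Kulkarni, and Kiyavash~\cite{CKK}. For every fixed alphabet and diameter and for large $n$, see Yu, Ge, and Schwartz~\cite{YGS}. We keep the puncturing of~\cite{BEY}, and Lemma~\ref{lem:shift} removes the cases.

\begin{theorem}
The largest size of an anticode with diameter one in $\Z_2^n$ is $n+1$.
\end{theorem}

\begin{proof}
In view of $\cI_1(\bfz)$, only the upper bound is needed, and it is clear for $n=1$. By (P2), removing the last coordinate of an anticode $\cA$ gives an anticode. By induction, it suffices to show that at most one word $\bfu$ has both $\bfu0$ and $\bfu1$ in $\cA$.

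Suppose that $\bfu\ne\bfv$ are two such words, which first differ at position $i$. For each $\sigma\in\Z_2$, Lemma~\ref{lem:shift} applied to $\bfu\sigma$ and $\bfv\bar\sigma$ gives
\[
\bfv_{[i,n-1]}=\bfu_{[i+1,n-1]}\sigma\qquad\text{or}\qquad\bfu_{[i,n-1]}=\bfv_{[i+1,n-1]}\bar\sigma.
\]
Neither equation can hold for both values of $\sigma$. Hence there is a symbol $\tau$ such that $\bfv_{[i,n-1]}=\bfu_{[i+1,n-1]}\tau$ and $\bfu_{[i,n-1]}=\bfv_{[i+1,n-1]}\tau$. Reading these from right to left gives $u_r=v_r=\tau$ for $r=n-1,\ldots,i$, which contradicts $u_i\ne v_i$.
\end{proof}

\subsection{Lower Bound}

The next proof shortens the one in~\cite[Section~6.2]{BEY}, from which we take the idea of changing an end symbol and the extremal example.

\begin{theorem}
If $n\ge3$, then the smallest size of a maximal anticode with diameter one in $\Z_2^n$ is $4$.
\end{theorem}

\begin{proof}
Suppose that $\cA$ is maximal and $|\cA|\le3$. Its words have no common subsequence $\bfz$ of length $n-1$, since otherwise $\cA\subsetneq\cI_1(\bfz)$. In particular, $|\cA|=3$. Remove the longest common prefix and suffix of the three words. By (P1), the result is a maximal anticode $\cB$ of some length $h\ge2$, and its words have no common subsequence of length $h-1$.

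Two words of $\cB$ end with some symbol $\sigma$, and the third is $\bfu\bar\sigma$. By (P2) and (P1), $\bfu\sigma$ is close to all three, so it belongs to $\cB$. Thus two words of $\cB$ differ only in the last position. By symmetry, two differ only in the first position. Complementing all symbols if necessary, we obtain $\cB=\{0\bfw b,\ 1\bfw b,\ 0\bfw\bar b\}$ for a word $\bfw$ and a symbol $b$. Lemma~\ref{lem:shift} for the last two words gives $\bfw b=0\bfw$ or $\bfw\bar b=1\bfw$. The first equation is impossible, as it gives a common subsequence of length $h-1$. Hence $\bfw=1^{h-2}$ and $b=0$, and $\bfw$ is not empty because the first equation fails. But then $\bfw01$ is not in $\cB$ and shares $\bfw0$ or $\bfw1$ with each word of $\cB$, a contradiction.

For tightness, let $\cB_0=\{010,011,101,110\}$. This is an anticode, and it is maximal since $000$, $001$, $100$, $111$ are not close to $110$, $110$, $011$, $010$, respectively. Suppose that a word $\bfy$ can be added to the anticode $\{0^{n-3}\bfv:\bfv\in\cB_0\}$. By (P2), $\bfy$ ends with a word of $\cB_0$, so it has a $1$ among its first $n-3$ symbols. Being close to $0^{n-3}010$, it has at most two ones, and hence it ends with $010$. A common subsequence of length $n-1$ of $\bfy$ and $0^{n-2}11$ ends with $1$, so it equals $\bfy_{[1,n-1]}$. This word has the subsequence $101$, while $0^{n-2}11$ does not, a contradiction.
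\end{proof}

\section{Conclusion}

We determined the largest binary FLL balls with radius one, with all their centers and for every length, starting from the definition of the metric. Two observations carry the proof. A word at distance one from the center is a shift of the center between their first and last differences. The factor $|n-2\alpha\beta|$, which governs the loss from using $\beta$ segments instead of $\alpha$, also bounds the cost of rounding $n/\alpha$. The first observation leads as well to short proofs for the average size of a ball with radius one and for the extreme sizes of binary maximal anticodes with diameter one.

\end{document}
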